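# THE ORDER OF CONVERGENCE OF LIFTED NEWTON METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lifted Newton method solves $F(u)=y$ by treating the intermediate variables of a program for $F$ as additional unknowns. We ask whether some choice of this program can raise the local R-order of convergence. For real analytic functions and regular solutions, the answer depends on the number $n$ of original unknowns. For $n=1$ we determine the order of an arbitrary lifting from almost every nearby initial guess, and show that it never exceeds the nonlifted order. For $n\ge2$ there is no such barrier. Every $F$ has (a) a lifting with two intermediate vectors, constructed from the solution, that terminates within six steps from every nearby guess, and (b) a lifting, constructed by arithmetic operations from $F$, $F'$, and $F''$, that has order greater than two for all right-hand sides at once. For unconstrained minimization with $n\ge2$ and positive definite Hessian, a solution-dependent lifting of the objective gives exact-Hessian SQP an order of at least three.

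**Key words.** lifted Newton method, multiple shooting, R-order, finite termination, SQP methods

**AMS subject classifications.** 65H10, 65H05, 90C55

## 1. Introduction

Newton's method can behave quite differently when intermediate results of the function evaluation become unknowns of their own. Multiple shooting is the classical example [14]. Albersmeyer and Diehl [1] formulated this "lifting" for arbitrary programs and showed how to implement it at little extra cost. For chains of scalar functions they computed the constants of quadratic convergence, and they observed that lifting can destroy a higher order of the nonlifted method.

Later work has mainly concerned contraction constants and iteration counts. Lampel and Sager select liftings by means of local contraction coefficients [10] and adapt shooting strategies in optimal control [11]. Baumgärtner, Messerer, and Diehl [3] show that generalized Gauss–Newton single and multiple shooting have the same linear rate. Related methods with auxiliary variables [5, 8] converge quadratically. Finite termination is known for triangular problems, such as multiple shooting for an initial value problem [12, Appendix B.1].

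A given function is computed by many programs, each with its own lifted Newton method. In this paper we ask whether any of them has a higher *order* than the nonlifted method. We know of no earlier treatment of this question. For analytic functions and regular solutions, we show that with one unknown no lifting raises the order, apart from a null set of initial guesses. This holds even if the lifting is designed with knowledge of the solution. With two or more unknowns, such knowledge suffices for local finite termination, and an order above two is attainable without it. The constructions determine what lifting can achieve, and we make no claim that they save computing time.

Several tools come from other fields. Characteristic equations for iterations with memory go back to the classical theory in [17]. Weights and plurisubharmonic functions are standard in the study of attraction rates in complex dynamics [6, 16]. Matching Taylor coefficients by composing shears is an idea from Andersén–Lempert theory [2, 7].

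Section 2 shows that every lifted Newton method is an iteration in $u$ with finite memory. Section 3 treats one unknown, section 4 several unknowns, and section 5 SQP methods. Section 6 contains examples, and section 7 concludes. One longer derivation is deferred to the appendix.

## 2. The lifted Newton method

Let $F$ be a real analytic map from a neighborhood of $u^*\in\mathbb R^n$ to $\mathbb R^n$, with $F'(u^*)$ invertible. We consider the equation $F(u)=y$, where $y=F(u^*)$. As in [1], a *lifting* of $F$ is a program

$$x_i=f_i(u,x_1,\dots,x_{i-1}),\quad 1\le i\le m,\qquad F(u)=f_{m+1}(u,x_1,\dots,x_m).\tag{2.1}$$

We always assume that the $f_i$ are real analytic. The *nodes* $x_i$ may have any dimensions. The lifting is a *chain* if all nodes lie in $\mathbb R^n$ and $f_i$ depends only on $x_{i-1}$, where $x_0:=u$.

Let $\xi_i(u)$ be the exact value of $x_i$ computed by (2.1), and put $\xi_{m+1}=F$. Write $z=(u,x_1,\dots,x_m)$ and $z^*=(u^*,\xi_1(u^*),\dots,\xi_m(u^*))$. A lifted Newton step solves

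$$x_i^{k+1}=f_i(z^k)+f_i'(z^k)(z^{k+1}-z^k),\qquad 1\le i\le m+1,\tag{2.2}$$

with the convention $x_{m+1}^{k+1}:=y$. The matrix of this system is invertible at $z^*$, because elimination of the nodes leaves $F'(u^*)$. Hence $z^{k+1}=N(z^k)$ with an analytic map $N$ satisfying $N(z)-z^*=O(\|z-z^*\|^2)$. We freely use the invariance of Newton's method under affine changes of the variables and linear transformations of the equations.

By the *order* of a sequence $z^k\to z^*$ we mean its R-order (cf. [13]),

$$\liminf_{k\to\infty}\,\bigl|\log\|z^k-z^*\|\bigr|^{1/k},\qquad |\log 0|:=\infty .\tag{2.3}$$

The method has *order at least* $\rho$ if all sequences started sufficiently near $z^*$ do. It has *exact order* $\rho$ if, in addition, (2.3) is a limit and equals $\rho$ for Lebesgue almost every such $z^0$. It *terminates in $L$ steps* if $N^L\equiv z^*$ near $z^*$.

### 2.1. Elimination of the nodes

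The nodes store information about earlier values of $u$. To make this precise, set $Z_0(v_0)=v_0$ and define recursively

$$T_i(v_0,\dots,v_i)=f_i(Z^-)+f_i'(Z^-)(Z^+-Z^-),\qquad Z_i=(Z^+,T_i),$$

where $Z^+=Z_{i-1}(v_0,\dots,v_{i-1})$ and $Z^-=Z_{i-1}(v_1,\dots,v_i)$. Induction on $i$ in (2.2) gives

$$(u^k,x_1^k,\dots,x_i^k)=Z_i(u^k,\dots,u^{k-i}),\qquad k\ge i,\quad i\le m.$$

For $k\ge m$, the last equation of (2.2) therefore reads

$$T_{m+1}(u^{k+1},u^k,\dots,u^{k-m})=y.\tag{2.4}$$

A second induction, using the chain rule, gives

$$T_i(v_0,v,\dots,v)=\xi_i(v)+\xi_i'(v)(v_0-v).\tag{2.5}$$

In particular, $\partial T_{m+1}/\partial v_0=F'(u^*)$ at $(u^*,\dots,u^*)$. We can thus solve (2.4) in the form

$$u^{k+1}=\Phi(u^k,\dots,u^{k-m})\tag{2.6}$$

with an analytic $\Phi$. Conversely, the points $Z_m(v_0,\dots,v_m)$ and $Z_m(\Phi(v_0,\dots,v_m),v_0,\dots,v_{m-1})$ satisfy (2.2) by construction, so $N$ maps the first to the second. Writing $Z=Z_m$, we obtain the following.

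**LEMMA 1.** *Near the solution, for real or complex arguments, the following statements hold.*

(a) *Every lifted Newton sequence satisfies (2.6) and $z^k=Z(u^k,\dots,u^{k-m})$ for $k\ge m$.*

(b) *The sequence started at $Z(v_0,\dots,v_m)$ satisfies (2.6) for all $k\ge0$, with $u^{-j}:=v_j$.*

(c) *$\Phi(v,\dots,v)=v-F'(v)^{-1}(F(v)-y)$ is the nonlifted Newton map.*

### 2.2. The quadratic part of the iteration

Write $N(z^*+\zeta)=z^*+Q(\zeta)+O(\|\zeta\|^3)$ with $Q$ homogeneous quadratic. Expansion of (2.2) shows that the recursion $\zeta^{k}=Q(\zeta^{k-1})$ is equivalent to

$$\zeta_i^{k}=f_i'(z^*)\zeta^{k}-\tfrac12f_i''(z^*)(\zeta^{k-1},\zeta^{k-1}),\qquad 1\le i\le m+1.\tag{2.7}$$

Here $\zeta_i$ is the component belonging to $x_i$, and $\zeta_{m+1}:=0$. Since

$$N^L(z^*+\zeta)=z^*+Q^L(\zeta)+O(\|\zeta\|^{2^L+1}),$$

we have a simple criterion.

**LEMMA 2.** *If $Q^L=0$, the method has order at least $(2^L+1)^{1/L}>2$. If the method terminates in $L$ steps, then $Q^L=0$.*

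## 3. Local convergence analysis for one unknown

Let $n=1$ and $u^*=0$, and assume that $F$ is not affine. The nonlifted Newton map then vanishes at $0$ to a finite order $p\ge2$, which is the order of the nonlifted method. We have $p=2$ exactly when $F''(0)\ne0$. In this section $K$ denotes various positive constants independent of $k$.

### 3.1. An upper bound for the errors

Expand $\Phi(v)=\sum_\alpha c_\alpha v_0^{\alpha_0}\cdots v_m^{\alpha_m}$. By Lemma 1(b), $\Phi(v)$ is the first component of $N(Z(v))$, so only terms with $|\alpha|\ge2$ occur. For each such $\alpha$, let $\rho_\alpha\in(1,|\alpha|]$ be the unique positive solution of $t=\sum_j\alpha_jt^{-j}$. Define

$$\rho=\min\{\rho_\alpha:\ c_\alpha\ne0\}.\tag{3.1}$$

The minimum exists because $\rho_\alpha^{m+1}\ge|\alpha|$. By Lemma 1(c), some term has $|\alpha|=p$. Hence $\rho\le p$.

Give the variable $v_j$ the weight $\rho^{-j}$. Then every monomial of $\Phi$ has weight at least $\rho$, and those of weight exactly $\rho$ form a nonzero polynomial $P$. With $[v]=\max_j|v_j|^{\rho^j}$, absolute convergence of the series gives $|\Phi(v)|\le K[v]^\rho$ for small $v$. The vectors $v^k=(u^k,\dots,u^{k-m})$ thus satisfy

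$$[v^{k+1}]\le K[v^k]^\rho,\qquad k\ge m.$$

It follows that $v^k$, and with it $z^k=Z(v^k)$, has order at least $\rho$.

### 3.2. A lower bound for complex initial guesses

We must exclude that cancellations between the terms of $\Phi$ make the iteration faster. Let $\Phi_k(v)$ be the iterate $u^k$ generated by (2.6) from $u^{-j}=v_j$, and let $P_k(v)$ be the corresponding iterate with $P$ in place of $\Phi$. By induction, all monomials of $\Phi_k$ have weight at least $\rho^k$, and $P_k$ is the part of weight exactly $\rho^k$.

Let $s$ be the largest index for which $v_s$ occurs in $P$, and put

$$S(v_0,\dots,v_s)=(P(v),v_0,\dots,v_{s-1}).$$

For $k\ge0$, $P_k$ is the first component of $S^k$. Thus $P_{k+1}=P_k\circ S$, and the weights show that $\deg P_k\le\rho^{k+s}$.

The Jacobian determinant of $S$ is $\pm\partial P/\partial v_s$, which is not identically zero. This is the step that needs $n=1$. Consequently, the image under $S$ of the closed unit polydisc $D\subset\mathbb C^{s+1}$ contains a closed polydisc $D'$. Choose $R\ge1$ such that dilating $D'$ by $R$ about its center gives a set containing $D$. The maximum principle on complex lines through this center gives

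$$\max_D|h|\le R^{\deg h}\max_{D'}|h|$$

for every polynomial $h$. Hence

$$\max_D|P_{k+1}|\ge\max_{D'}|P_k|\ge R^{-\rho^{k+s}}\max_D|P_k| .$$

As $P_0=v_0$, we obtain $\max_D|P_k|\ge\exp(-K\rho^k)$.

The polynomial $P_k$ has at most $(\rho^{k+s}+1)^{s+1}$ terms. Therefore $\Phi_k$ has a Taylor coefficient of degree at most $\rho^{k+s}$ and of modulus at least $\exp(-K\rho^k)$.

Now take an open complex ball $B$ about $z^*$, of radius less than one, on which $N$ is holomorphic and at least halves the distance to $z^*$. We regard $u^k$ as a holomorphic function of $z^0\in B$. Let $E\subset B$ be the image under $Z$ of a small closed polydisc about $0$. By Lemma 1(b), $\Phi_k=u^k\circ Z$, so Cauchy's estimate yields

$$\max_E|u^k|\ge\exp(-K\rho^k).\tag{3.2}$$

### 3.3. Almost all real initial guesses

We use two standard facts.

- A sequence of subharmonic functions on a domain that is uniformly bounded above either tends to $-\infty$ uniformly on compact sets or has a subsequence converging in $L^1_{\rm loc}$ [9, Theorem 4.1.9].
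- If a plurisubharmonic function on a domain in $\mathbb C^d$ is not identically $-\infty$, then it is finite at almost every real point of the domain, with respect to Lebesgue measure on $\mathbb R^d$ [15].

The functions $g_k=\rho^{-k}\log|u^k|\le0$ are plurisubharmonic on $B$. By (3.2), no subsequence tends to $-\infty$ uniformly on $E$. They are therefore bounded in $L^1_{\rm loc}(B)$, and $g=\sum_{k\ge1}k^{-2}g_k$ is plurisubharmonic and not identically $-\infty$. For almost every real $z^0\in B$, the value $g(z^0)$ is finite, and

$$\bigl|\log\|z^k-z^*\|\bigr|\le\bigl|\log|u^k|\bigr|\le|g(z^0)|\,k^2\rho^k,\qquad k\ge1.$$

Together with section 3.1, this shows that both $z^k$ and $u^k$ have order exactly $\rho$. Finally $\rho\ge2$, because $N$ converges quadratically. We have proved the following theorem.

**THEOREM 1** (order barrier for one unknown). *Let $n=1$, let $F$ be real analytic and not affine with $F'(u^*)\ne0$, and let $p$ be the order of the nonlifted Newton method. For every analytic lifting, the lifted Newton method has the exact order $\rho$ given by (3.1), and*

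$$2\le\rho\le p .$$

*For almost every nearby initial guess, the component $u^k$ alone also has order $\rho$. In particular, if $F''(u^*)\ne0$, every analytic lifting has exact order two.*

## 4. Liftings for several unknowns

From now on $n\ge2$. Both constructions of this section rest on a decomposition of quadratic maps.

A *flag of length $s$* is a sequence of subspaces $0=W_0\subset W_1\subset\dots\subset W_s=\mathbb R^n$. We associate with it the linear space $\mathcal N$ of matrices $X$ such that $XW_j\subset W_{j-1}$ for all $j$.

Let $r=\lfloor n/2\rfloor$ and write $u=(a,b,c)$ with $a,b\in\mathbb R^r$ and $c\in\mathbb R$. For even $n$, the third block and all terms involving it are omitted. Let $\mathcal N_1$ and $\mathcal N_2$ be the spaces of strictly upper and strictly lower block triangular matrices. Let $\mathcal N_3$ belong to the flag $0\subset\iota(\mathbb R^r)\subset\mathbb R^n$, where $\iota(t)=(t,t,t_1)$. The lengths $(s_1,s_2,s_3)$ of the three flags are $(2,2,2)$ for even $n$ and $(3,3,2)$ for odd $n$.

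Consider a homogeneous quadratic map $q:\mathbb R^n\to\mathbb R^n$. A term in one block of $q$ that contains a variable of another block can be written as $X(u)u$, with $X$ linear in $u$ and with values in $\mathcal N_1$ or $\mathcal N_2$. The remaining terms form the diagonal part $(\alpha(a,a),\beta(b,b),\gamma c^2)$, where $\alpha$ and $\beta$ are bilinear. With the first unit vector $\varepsilon\in\mathbb R^r$, define

$$X_3(u)(a',b',c')=\iota\bigl(\alpha(a,a'-b')+\beta(b,b'-a')+\gamma c\,(c'-a'_1)\,\varepsilon\bigr).$$

Then $X_3(u)\in\mathcal N_3$, and $X_3(u)u$ has the same diagonal part as $q$. The difference is therefore covered by $\mathcal N_1$ and $\mathcal N_2$.

**LEMMA 3.** *For $n\ge2$, every homogeneous quadratic map $q:\mathbb R^n\to\mathbb R^n$ has the form $q(u)=(X_1(u)+X_2(u)+X_3(u))u$ with linear maps $X_i:\mathbb R^n\to\mathcal N_i$.*

### 4.1. Finite termination with two nodes

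Normalize $u^*=y=0$ and $F'(0)=I$. By Taylor's formula, $F(u)=u+q_u(u)$, where $q_u$ is a homogeneous quadratic map depending analytically on $u$. For a triple $X$ of linear maps $X_i:\mathbb R^n\to\mathcal N_i$, define a quadratic map of $w$ by

$$B_{X,u}(w)=X_1(w)w+X_2(w)(I+X_1(u))w+X_3(w)(I+X_2(u))(I+X_1(u))w.$$

The map $X\mapsto B_{X,0}$ is linear, and it is surjective by Lemma 3. The implicit function theorem therefore provides triples $X^u$, analytic in $u$ near $0$, with $B_{X^u,u}=q_u$. Evaluating at $w=u$ and setting $Y_i(u)=X_i^u(u)$, we find

$$F(u)=(I+Y_3(u))(I+Y_2(u))(I+Y_1(u))\,u,\qquad Y_i(u)\in\mathcal N_i,\quad Y_i(0)=0.\tag{4.1}$$

The partial products $\xi_0(u)=u$ and $\xi_i(u)=(I+Y_i(u))\xi_{i-1}(u)$ are local diffeomorphisms. They define a chain $F=f_3\circ f_2\circ f_1$ with

$$f_i(w)=(I+M_i(w))w,\qquad M_i=Y_i\circ\xi_{i-1}^{-1}.$$

For this chain, with $w=x_{i-1}^k$ and $w^+=x_{i-1}^{k+1}$, equation (2.2) reads

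$$(I+M_i(w))\,w^++\bigl(M_i'(w)(w^+-w)\bigr)\,w=x_i^{k+1}.\tag{4.2}$$

Both $M_i(w)$ and $M_i'(w)(w^+-w)$ lie in $\mathcal N_i$, and $(I+M_i(w))^{-1}$ preserves the $i$th flag. If the right-hand side of (4.2) vanishes, then $w\in W_j$ implies $w^+\in W_{j-1}$, and $w=0$ implies $w^+=0$.

Hence, if $x_i^k=0$ for all $k\ge\kappa$, where $\kappa\ge1$, then $x_{i-1}^k=0$ for all $k\ge\kappa+s_i-1$. We start from $x_3^k=y=0$ for $k\ge1$. All variables then vanish for $k\ge1+\sum_i(s_i-1)$.

**THEOREM 2** (finite termination). *Let $n\ge2$, and let $F$ be real analytic with $F'(u^*)$ invertible. Near $u^*$ there is an analytic chain $F=f_3\circ f_2\circ f_1$, depending on $u^*$, for which the lifted Newton method for $F(u)=F(u^*)$ terminates in six steps from every sufficiently close initial guess $(u^0,x_1^0,x_2^0)$. Four steps suffice if $n$ is even.*

### 4.2. One lifting for all right-hand sides

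The chain of Theorem 2 is adapted to one solution. We now construct a lifting that has access neither to $u^*$ nor to $y$. Let $F$ be analytic with invertible derivative on an open set $\Omega\subset\mathbb R^n$, and put $C=\frac12(F')^{-1}F''$. Our aim is to make $Q$ nilpotent at every $u^*\in\Omega$.

*Expressions.* Let $e^k$ be the $u$-component of a sequence $\zeta^k$ as in (2.7). For scalar sequences, define the delayed product

$$(\sigma*\tau)^k=\sigma^{k-1}\tau^{k-1}.$$

It is commutative but not associative. A *monomial* is a formal bracketed $*$-product of the symbols $e_1,\dots,e_n$, and its *degree* is the number of symbols in it. An *expression* is a finite sum of monomials whose coefficients are analytic functions on $\Omega$. The product $*$ is bilinear over these coefficients.

Given $u^*$ and $(e^k)$, an expression defines a sequence, with all coefficients evaluated at $u^*$. Equalities of sequences are meant from some index on. This index will depend only on the monomials and programs involved, and not on $u^*$ or $\zeta^0$. We write $dA=\sum_c(\partial_cA)e_c$ for a function $A$, and $C(e*e)=\sum_{a,b}C_{ab}\,e_a*e_b$.

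A *null node* is a scalar node whose exact value is zero for all $u$. An expression $\tau$ is *realizable* if some program has a null node whose component of $\zeta$ equals $\tau$, for every $u^*$ and every sequence satisfying the node equations $i\le m$ of (2.7). The following is proved in the appendix.

**LEMMA 4.** *If $\mu$ is a monomial of degree at least $n+4$, then $A\mu$ is realizable for every analytic $A$. The node functions can be chosen as polynomials in $u$, $A(u)$, and earlier nodes, and these polynomials depend only on $\mu$ and $n$.*

*A terminating recurrence.* Call a vector $V$ of $n$ expressions *terminating* if there is an $L$ such that, at every $u^*$, the equations $V^k=0$ for all $k\ge\kappa$ imply $e^k=0$ for all $k\ge\kappa+L$. The vector $V=e$ is terminating.

Let $V$ be terminating, let $b\in\mathbb R^n$, and let $\ell$ be a linear form with $\ell(b)=0$. For a monomial $\mu$ of degree $d\ge2$ with one marked symbol, let $\mu[\sigma]$ be the result of replacing that symbol by $\sigma$. Then

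$$\widetilde V=V+A\,b\,\mu[\ell(V)]\tag{4.3}$$

is terminating for every coefficient $A$. Indeed, $\widetilde V=0$ implies $\ell(V)=\ell(\widetilde V)=0$. After at most $d$ further steps the added term vanishes, and then $V=0$.

If $V=e+{}$terms of higher degree, then (4.3) changes nothing below degree $d$ and adds $A\,b\,\mu[d\ell]$ in degree $d$. The vectors $b\,\mu[d\ell]$ span all vector expressions of degree $d$. To see this, note that every monomial of degree $d\ge2$ contains a subproduct $e_i*e_j$. By Lemma 3, a quadratic map $b_0u_iu_j$ is a sum of terms $b\,\ell(u)u_c$ with $\ell(b)=0$, since a nilpotent matrix is a sum of rank-one matrices $b\ell$ of this kind. We substitute this identity in the subproduct.

We fix a finite spanning set in each degree and apply (4.3) for $d=2,\dots,n+3$ in turn. This allows us to prescribe all these degrees, and we obtain a terminating vector

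$$V=e-C(e*e)+\tau,\tag{4.4}$$

where $\tau$ contains only monomials of degree at least $n+4$. Its coefficients are polynomials in the entries of $C$. These polynomials, the monomials, and the delay $L$ depend only on $n$.

*The lifting.* By Lemma 4 and addition of nodes, there is a vector $x_\tau$ of null nodes realizing $F'\tau$. As output we take

$$f_{m+1}(z)=F(u)+x_\tau .$$

This is a lifting of $F$, and the last equation of (2.7) becomes

$$0=F'(u^*)\bigl(e-C(e*e)+\tau\bigr)=F'(u^*)V.$$

Hence $e^k=0$ after a number of steps bounded in terms of $n$. The node equations in (2.7) then force the remaining components of $\zeta^k$ to vanish one after another. Thus $Q^{L_n}=0$ for some $L_n$ depending only on $n$, and Lemma 2 applies.

**THEOREM 3** (superquadratic convergence for all right-hand sides). *For every $n\ge2$ there is $\rho_n>2$ with the following property. Every real analytic $F:\Omega\to\mathbb R^n$ with invertible derivative has a single lifting on $\Omega$ such that, at every $u^*\in\Omega$, the lifted Newton method for $F(u)=F(u^*)$ has order at least $\rho_n$. The $f_i$ are polynomials, depending only on $n$, in $u$, the nodes, and the entries of $F(u)$, $F'(u)$, and $F'(u)^{-1}F''(u)$.*

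Termination in a fixed number of steps is in general impossible for liftings of this kind. For polynomial $F$, it would give a rational formula for $F^{-1}$.

## 5. Application to optimization

Let $\varphi$ be real analytic, with $\nabla\varphi(u^*)=0$ and $\nabla^2\varphi(u^*)$ positive definite. Lifting the evaluation of $\varphi$ turns its minimization into an equality constrained problem. Near the solution, full-space exact-Hessian SQP is Newton's method for the KKT system of this problem in the variables $(u,x,\lambda)$.

By [1, Theorem 1], this iteration is the lifted Newton method for $\nabla\varphi(u)=0$ obtained from the adjoint evaluation of the gradient, with the multipliers as additional nodes. Our Theorem 1 therefore applies when $n=1$. The constructions of section 4 do not carry over directly, since only the program for $\varphi$ can be chosen.

### 5.1. A chain of shears

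Let $n\ge2$, and normalize

$$\varphi(u)=\tfrac12\|u\|^2+c(u)+O(\|u\|^4)$$

with a cubic form $c$. The cubics $(b^Tu)(a^Tu)^2$ with $a^Tb=0$ span all cubic forms. Indeed, cubes of linear forms span them, and for orthonormal linear forms $s,t$ we have

$$2s^3=(s+t)(s-t)^2+(s-t)(s+t)^2+2st^2.$$

Thus $c(u)=\sum_{i=1}^m(b_i^Tu)(a_i^Tu)^2$ with $a_i^Tb_i=0$ and $1\le m\le\binom{n+2}3$. Define the invertible maps $f_i$ and the function $\psi$ by

$$f_i(w)=w+b_i(a_i^Tw)^2,\qquad H=f_m\circ\dots\circ f_1,\qquad \psi=\varphi\circ H^{-1}.$$

Since $\frac12\|H(u)\|^2=\varphi(u)+O(\|u\|^4)$, we have $\nabla\psi(w)=w+O(\|w\|^3)$. The lifted problem is

$$\min_{u,x}\ \psi(x_m)\quad\text{s.t.}\quad f_i(x_{i-1})-x_i=0,\quad 1\le i\le m .\tag{5.1}$$

### 5.2. The SQP iterations

With $\lambda_0:=0$, the stationarity conditions of (5.1) are $f_i'(x_{i-1})^T\lambda_i=\lambda_{i-1}$ and $\nabla\psi(x_m)=\lambda_m$. Linearization of the former gives

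$$\lambda_i^{k+1}+2a_i\Bigl[(a_i^Tx_{i-1}^k)\,b_i^T\lambda_i^{k+1}+a_i^T(x_{i-1}^{k+1}-x_{i-1}^k)\,b_i^T\lambda_i^k\Bigr]=\lambda_{i-1}^{k+1}.\tag{5.2}$$

Suppose that $\lambda_{i-1}^k=0$ for $k\ge i$, which is true for $i=1$. Multiplying (5.2) by $b_i^T$ gives $b_i^T\lambda_i^k=0$ for $k\ge i$. Then (5.2) itself gives $\lambda_i^k=0$ for $k\ge i+1$. By induction, all multipliers vanish for $k\ge m+1$.

From then on, $x_m^k$ follows Newton's method for $\nabla\psi=0$. Since $\nabla\psi$ has no quadratic term, $\|x_m^{k+1}\|=O(\|x_m^k\|^3)$.

The linearized constraints are

$$x_{i-1}^{k+1}+b_i\,(a_i^Tx_{i-1}^k)\bigl(2a_i^Tx_{i-1}^{k+1}-a_i^Tx_{i-1}^k\bigr)=x_i^{k+1}.$$

Multiplication by $a_i^T$ shows that $a_i^Tx_{i-1}^k=a_i^Tx_i^k$ for $k\ge1$. Hence $\|x_{i-1}^{k+1}\|=O(\|x_i^{k+1}\|+\|x_i^k\|)$. All primal errors at step $k$ are therefore bounded by a constant times $\max_{0\le j\le m}\|x_m^{k-j}\|$. A fixed delay does not change the order (2.3), and we arrive at the following result.

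**THEOREM 4** (order of lifted SQP). *Let $\varphi$ be real analytic with $\nabla\varphi(u^*)=0$ and $\nabla^2\varphi(u^*)$ positive definite.*

(a) *If $n=1$ and $\varphi'''(u^*)\neq0$, full-space exact-Hessian SQP has exact order two for every analytic lifting of $\varphi$.*

(b) *If $n\ge2$, there is a lifting (5.1) with at most $\binom{n+2}3$ nodes in $\mathbb R^n$, depending on $u^*$, for which this method has order at least three in $(u,x,\lambda)$.*

## 6. Tutorial examples

### 6.1. An irrational order

For $F(u)=u+u^4$ and $y=0$, the nonlifted method has order four at $u^*=0$. The lifting $x=u^3$, $F=u+ux$ leads to

$$\Phi(v_0,v_1)=\frac{2v_0^4+3v_0^2v_1^2-2v_0v_1^3}{1+3v_0^3+3v_0v_1^2-2v_1^3}.$$

The minimum in (3.1) is attained by $v_0v_1^3$, so $\rho=1+3/\rho$. The exact lifted order is $(1+\sqrt{13})/2\approx2.303$.

### 6.2. Exceptional initial guesses

The null set in Theorem 1 cannot be omitted. It can even contain all guesses whose nodes are initialized by a function evaluation. Let $n=1$, $u^*=y=0$, and $F'(0)=1$. With $A(u)=\log(u/F(u))$, consider

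$$x=F(u),\qquad f_2(u,x)=F(u)+(F(u)-x)A(u).$$

The step in $u$ is $-F/(F'+(F-x)A')$. If $x^0=F(u^0)$, the first step is the nonlifted one and gives $x^1=0$. Since $F'+FA'=F/u$, it follows that $u^2=0$ and $z^3=z^*$. Nevertheless, if $F''(0)\ne0$, almost every nearby guess gives order exactly two.

### 6.3. Two decoupled equations

By Theorem 1, every analytic lifting of the test equation $u^{16}=2$ of [1] has exact order two. The same is true of $v^{1/16}=1$. However, for $u,v>0$ the pair $F(u,v)=(u^{16},v^{1/16})$ has the lifting

$$x_1=uv,\qquad x_2=ux_1^{15},\qquad x_3=x_1x_2^{-1/16},\qquad F=(x_2x_3^{-240},\ x_3).$$

In logarithmic variables, this is the familiar factorization of a diagonal matrix of determinant one into elementary matrices.

The first Newton step makes $x_3$ exact. Once $x_3$ is fixed, the first output equation is linear in $x_2$, so the second step makes $x_2$ exact. In the same way, the next three steps determine $x_1$, $u$, and $v$. The method thus terminates locally in five steps, for every positive right-hand side.

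### 6.4. A chain with one node is not enough

Let $F(a,b)=(a+a^2,b+b^2)$ and $u^*=0$. Suppose that a chain $F=f_2\circ f_1$ gives finite termination. After an affine change of the node, $f_i(w)=w+q_i(w)+O(\|w\|^3)$, where $q_1+q_2=q:=(a^2,b^2)$. By (2.7),

$$Q(e,\zeta_1)=\bigl(q_1(e)+q_2(\zeta_1),\ q_2(\zeta_1)\bigr).$$

Lemma 2 shows that $q_1$ and $q_2$ are nilpotent. Their Jacobian determinants therefore vanish identically, so the two components of each are proportional. Thus $q_i(w)=h_i(w)d_i$ with quadratic forms $h_i$ and real vectors $d_i$, and nilpotency gives $h_i(d_i)=0$.

The $d_i$ are independent because the image of $q$ spans $\mathbb R^2$. Hence $q$ interchanges the two distinct directions $d_1$ and $d_2$. But $q$ acts on slopes by $t\mapsto t^2$, which has no real cycle of length two. The two nodes in Theorem 2 therefore cannot in general be reduced to one.

## 7. Conclusion

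For analytic problems with a regular solution, the number of original unknowns decides whether lifting can raise the order of Newton's method. With one unknown, the lifted method is a scalar recurrence whose leading terms cannot cancel persistently, except on a null set of initial guesses. With several unknowns, the nonlinearity can be split into nilpotent parts that the iteration removes one after another. This gives finite termination at a prescribed solution, an order above two at all solutions simultaneously, and order at least three for SQP at a prescribed nondegenerate minimizer. We have not determined the best possible orders in Theorems 3 and 4(b).

## Appendix. Realization of expressions of high degree

We prove Lemma 4. Let $\mathcal T$ be the set of realizable expressions. It is a real vector space, because programs can be concatenated and linear combinations of null nodes can be introduced as new nodes.

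**Three rules.** For a node $x_{ab}=u_au_b$, the defect $\gamma_{ab}(z)=u_au_b-x_{ab}$ vanishes under exact evaluation, and (2.7) gives $\gamma_{ab}'(z^*)\zeta=e_a*e_b$. We apply (2.7) to three kinds of null nodes.

First, the node $u_c\gamma_{ab}$ has the component

$$u_c\,(e_a*e_b)-\bigl[e_c*(e_a*e_b)+u_c\,(e_a*e_b)\bigr].$$

Therefore

$$e_c*(e_a*e_b)\in\mathcal T.\tag{A.1}$$

Second, if the null node $x$ realizes $\tau$, then the node $A(u)x$ realizes

$$\Gamma_A\tau:=A\tau-dA*\tau\in\mathcal T.\tag{A.2}$$

Third, let each of $\gamma,\tilde\gamma$ be a null node or a defect $\gamma_{ab}$. The function $-A(u)\gamma\tilde\gamma$ has zero derivative at $z^*$. Introducing it as a node gives

$$A\,\sigma*\tilde\sigma\in\mathcal T\qquad\text{for all }\sigma,\tilde\sigma\in\mathcal T\cup\{e_a*e_b:\ 1\le a,b\le n\}.\tag{A.3}$$

Let $\mathcal M$ be the set of expressions $\tau$ such that $A\tau\in\mathcal T$ for all analytic $A$. It is closed under addition and under multiplication by analytic functions. We must show that it contains all monomials of degree at least $n+4$.

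**Step 1.** *Every monomial of degree at least three is a combination of elements of $\mathcal T$ with coefficients polynomial in $u$. If it is a product of two factors of degree at least two, it lies in $\mathcal M$.*

We use induction on the degree. Degree three is (A.1). For a product of two factors of degree at least two, the induction hypothesis and (A.3) give membership in $\mathcal M\subset\mathcal T$. The remaining monomials have the form $e_c*\mu$ with $\deg\mu\ge3$. For these we apply the induction hypothesis to $\mu$ and use $e_c*\tau=u_c\tau-\Gamma_{u_c}\tau$ for $\tau\in\mathcal T$.

**Step 2.** *If $\tau\in\mathcal M$, then $e_c*\tau\in\mathcal M$.*

We have $A\,e_c*\tau=u_cA\tau-\Gamma_{u_c}(A\tau)$, and both terms on the right lie in $\mathcal T$.

**Step 3.** *If $\ell$ is a linear form and $\deg\mu\ge3$, then $d\ell*(d\ell*\mu)\in\mathcal M$.*

For $\tau\in\mathcal T$, rule (A.2) and the product rule give

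$$[A,B]:=dA*(dB*\tau)=\Gamma_A\Gamma_B\tau-\Gamma_{AB}\tau\in\mathcal T.$$

This identity is analogous to the Fedosov product of differential forms in [4]. It follows that

$$A\,d\ell*(d\ell*\tau)=[A\ell,\ell]-[A,\ell^2/2]\in\mathcal T$$

for all $A$. Hence $d\ell*(d\ell*\tau)\in\mathcal M$, and Step 1 extends this from $\tau$ to $\mu$.

**Step 4.** Let $\deg\mu\ge n+4$. We split off outer factors of degree one as long as this is possible and the remaining degree is at least three. This gives

$$\mu=e_{c_1}*\bigl(e_{c_2}*\cdots*(e_{c_j}*\nu)\bigr),\qquad j\ge0,$$

where either $\nu$ is a product of two factors of degree at least two, or $\deg\nu=3$.

In the first case, $\mu\in\mathcal M$ by Steps 1 and 2. In the second case, $j\ge n+1$. Consider the class of

$$d\ell_1*\bigl(d\ell_2*\cdots*(d\ell_j*\nu)\bigr)$$

modulo $\mathcal M$. It is multilinear in the linear forms $\ell_1,\dots,\ell_j$, and by Steps 2 and 3 it vanishes whenever two adjacent forms are equal. It is therefore alternating. Since $j>n$, it vanishes identically, and again $\mu\in\mathcal M$.

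For a fixed $\mu$, these steps use a fixed finite sequence of the rules (A.1)–(A.3). The coefficient functions entering the nodes are polynomials in $u$, or such polynomials multiplied by $A$. This proves the second assertion of Lemma 4.
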